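\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RSP}{R^{\mathrm{SP}}}
\newcommand{\RQ}{R^{\mathrm{Q}}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\begin{document}

\title{The Cost of Strict Priority in the Airplane Boarding Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the airplane boarding game of Talak, Manjunath and Proutiere, customers choose an arrival time and one of several priced FCFS queues, and the queues are served in strict priority. We show how much more the server can earn by changing only the order in which it calls the queues. We work with a continuum of customers, linear boarding costs, and smoothly varying types, among whom those who care more about time care less about money.

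Under two convexity conditions we find, in closed form, the largest revenue of any mechanism that assigns ranks, fees and waiting times and leaves customers the option of boarding free. Sufficiently many FCFS queues with quotas come arbitrarily close to this revenue in every Nash equilibrium, although the server never measures or prescribes a waiting time. Without the convexity conditions they come within a universal constant factor. Strict priority has no such guarantee, however many queues it uses. If the money value of rank varies by a factor $H$, its worst-case loss is a factor $(1+o(1))\ln H$. With $L$ queues, a different calling order can multiply the best strict priority revenue by a factor arbitrarily close to $L-1$, and never by more than $L$. With two queues, strict priority is optimal.
\end{abstract}

\section{Introduction}

An airline sells several boarding classes for a flight with unreserved seats. Each class has its own first-come-first-served (FCFS) queue at the gate, and the lowest class is free. A passenger who wants a good seat can pay for a higher class, come early, or do both. Talak, Manjunath and Proutiere \cite{TMP} introduced this \textit{airplane boarding game}, described its Nash equilibrium (NE), and asked what the airline can earn. They observed numerically that revenue levels off after two or three queues. They also showed that a continuum of priority grades earns the same amount under every pricing function, and they interpreted that amount as all that the market is willing to pay.

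Their server empties each queue before it turns to the next. This has a side effect. The last place in a queue takes no waiting, and yet it is ahead of all the lower queues. A wealthy passenger in a hurry can therefore buy a cheap class, arrive at the last moment, and still get a reasonable seat. This option holds down the prices of the higher classes.

Suppose instead that each paid queue has a quota, and that customers beyond the quota are called very slowly. A cheap class is then worth buying only for those who come early enough to make its quota, and competition among them decides how early that is. The passenger in a hurry loses her cheap option. In this paper we determine what this change is worth and whether any other change could be worth more.

\subsection{Preview of the Results}

Throughout, we use the non-atomic model of \cite{TMP} with linear boarding costs and with smooth, positive, strictly monotone cost weights. We call an instance \textit{regular} if it satisfies two convexity conditions (Definition~\ref{def:regular}). The main family of examples in \cite{TMP} is regular whenever its weights are positive and finite.

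\begin{enumerate}
\item In Section~\ref{sec:benchmark} we solve the revenue maximization problem for regular instances over all mechanisms that keep a free boarding option and pay no subsidies (Theorem~\ref{thm:opt}). These mechanisms may dictate waiting times and hold lotteries. At the optimum, customers below a threshold both pay and wait, and they keep no surplus. Customers above it only pay.

\item In Section~\ref{sec:attain} we show that, in regular instances, FCFS queues with quotas come arbitrarily close to this optimum in \textit{every} NE (Theorem~\ref{thm:quota}). All but an arbitrarily small fraction of the customers still board in strict priority order. In instances that are not regular, quotas come within a universal constant factor (Theorem~\ref{thm:constant}). In both results the number of queues depends on the instance.

\item In Section~\ref{sec:loss} we bound the loss from strict priority with any number of queues. In a regular instance it is bounded away from the optimum exactly when the threshold above is positive (Theorem~\ref{thm:dichotomy}). The loss is never more than a factor $1+\ln H$, where $H$ is the ratio of the largest to the smallest money value of rank, and regular examples match this asymptotically. With $L$ queues, the largest factor that a different calling order can gain lies between $L-1$ and $L$ (Theorem~\ref{thm:worst}). Thus three queues can earn nearly twice as much as any strict priority system. Two queues gain nothing (Theorem~\ref{thm:two}).
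\end{enumerate}

The proofs are collected in the appendix.

\section{Related Work}

Games in which customers choose when to arrive include the concert queueing game \cite{JJS} and its network version \cite{HJ}. Priced priorities were added in \cite{TMP}, and our costs are taken from there. We do not need the conditions (A1)--(A3) under which \cite{TMP} obtains an equilibrium with thresholds. Our bounds hold at all prices and for all equilibria.

When money is the only instrument, selling ranks is well understood. Gershkov and Winter \cite{GW} study the welfare effects of priority service. Xiao \cite{Xiao} finds the optimal mechanism and shows that one tier earns half of its revenue. We use the same majorization constraint on ranks, together with the virtual value method of Myerson \cite{Myerson}. Xiao also allows the seller to delay service, as Af\`eche \cite{Afeche} does in a stationary queue. In those models delay and rank are valued at the same rate. In the boarding game they have separate weights, and all our gains come from this.

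It is an old idea that a seller can discriminate by making low prices cost time \cite{CS}. Yang \cite{Yang} shows that a costly instrument is useless when high-value buyers mind it less, and that it can help in the opposite case, which is ours. Tokarski \cite{Tokarski} combines fees and waiting to meet an equity constraint. The closest work is that of Liu, Shan and Wang \cite{LSW}, whose seller of identical items posts a price that depends on the time a buyer spends. They show, with a distribution close to the equal-revenue one, that $k$ prices can earn $k$ times as much as one price. Our example with $L$ queues follows the same pattern, and our menu for the low types is related to their separation function. Their seller sets the waiting times directly, and their benchmark is a single price. Our server has a fixed stock of ranks and sees only the order within each queue. Our benchmark has arbitrarily many prices and already involves competition in arrival times.

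Rationing by waiting goes back at least to Barzel \cite{Barzel}. Braverman, Chen and Kannan \cite{BCK} show that capacities can induce the desired waiting times at hospitals, and our quotas apply that idea. The added difficulty here is that a queue has no fixed quality. Each unsold place improves the rank of everyone behind it, so that weak demand might sustain itself. Most of the proof of Theorem~\ref{thm:quota} goes into excluding such equilibria.

\section{Multiple Queues: The Server Chooses the Calling Order}
\label{sec:model}

There is a unit mass of customers. We identify a type with its quantile $x$, which is uniform on $[0,1]$. Let $q$ be the fraction of customers who board after a given customer; we call it her \textit{quality}. If she pays $P$ and waits for $t\ge 0$ before boarding starts, her utility is
\begin{equation}
\label{eq:utility}
q-m(x)P-n(x)t .
\end{equation}
This is one minus the cost of \cite{TMP} divided by the number of passengers $N$. In their notation, $m=m_v/N$ and $n=n_v/N$, and our $t$ is the waiting cost $g(\cdot)$, which we take to be unbounded.

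An \textit{instance} is a pair of twice continuously differentiable functions $m,n:[0,1]\to(0,\infty)$ with $m$ strictly decreasing and $n'>0$. We write
\[
w=\frac1m,\qquad \gamma=\frac nm,\qquad r(x)=(1-x)\,w(x),\qquad H=\frac{w(1)}{w(0)} .
\]
Thus $w$ is the money value of rank and $\gamma$ is the money value of time. Both are increasing, and $\gamma'>0$. Lebesgue measure is denoted by $|\cdot|$.

The server operates queues $0,\dots,L-1$ at prices $0=P_0<P_1<\dots<P_{L-1}$. A customer's \textit{position} is the mass ahead of her in her own queue. A \textit{calling rule} consists of continuous, strictly increasing functions $\sigma_l:[0,1]\to\mathbb R$, announced in advance. Position $y$ of queue $l$ has the call number $\sigma_l(y)$, and customers board in increasing order of their call numbers. This is the fluid form of a fixed list that says which queue to serve next, with empty queues skipped. Strict priority is the rule $\sigma_l(y)=L-1-l+y$.

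A \textit{profile} is a joint law of type, queue and waiting time in which the type is uniform. Let $F_l(t)$ be the mass that waits at least $t$ in queue $l$, and let $a_l=F_l(0)$. The quality of position $y$ in queue $l$, and the quality obtained by waiting $t$ there, are
\begin{equation}
\label{eq:K}
K_l(y)=1-\sum_{j}\bigl|\{y'\in[0,a_j]:\sigma_j(y')\le\sigma_l(y)\}\bigr|,
\qquad Q_l(t)=K_l(F_l(t)).
\end{equation}

\begin{definition}
A profile is a NE if the choice $(l,t)$ of almost every customer maximizes $Q_l(t)-m(x)P_l-n(x)t$. Its revenue is $\sum_l a_lP_l$.
\end{definition}

Let $Y_l(x)$ be the mass of customers in queue $l$ whose type is at most $x$.

\begin{lemma}
\label{lem:ne}
For all prices and every calling rule there is a NE. Every NE has the following properties.
\begin{enumerate}
\item[(i)] Each $F_l$ is continuous. Positions in queue $l$ are uniform on $[0,a_l]$, and qualities are uniform on $[0,1]$. The equilibrium utility is nonnegative and continuous in the type.
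\item[(ii)] For all $x$ and $l$, the function $Q_l(t)-n(x)t$ has a maximizer, and every maximizer satisfies $F_l(t)=Y_l(x)$.
\item[(iii)] If $a_l>0$ and $\bar x$ is the essential supremum of the types in queue $l$, then $(l,0)$ is a best response for $\bar x$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ne}.
\end{proof}

\subsection{Priority with Quotas}

A \textit{quota system} is given by prices, quotas $b_1,\dots,b_{L-1}\in(0,1]$ and a slack $\eta>0$. Put $o_l=\sum_{j>l}b_j$. The calling rule is
\begin{equation}
\label{eq:quota}
\sigma_0(y)=o_0+y,\qquad
\sigma_l(y)=o_l+\min\{y,b_l\}+\frac{L^2}{\eta}\,(y-b_l)^+\quad(l\ge1).
\end{equation}
The server works down from the highest queue and moves on as soon as a quota is used up. The \textit{overflow}, which consists of the paying customers beyond their quotas, is called in a slow trickle. Strict priority is the case $b_l\equiv1$.

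\begin{lemma}
\label{lem:overflow}
In every NE of a quota system the overflow has mass at most $\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ne}.
\end{proof}

Hence, once a mass of at most $\eta$ is set aside, the customers board in strict priority order.

Let $\RSP$ be the supremum of the revenue under strict priority, taken over all $L$, all prices and all NE. Let $\RQ_L$ be the supremum, over quota systems with $L$ queues, of the infimum of the revenue over their NE, and let $\RQ=\sup_L\RQ_L$. Thus we judge strict priority by its best equilibrium and quotas by their worst.

\section{Revenue Maximization}

\subsection{A Server That Dictates Waiting Times}
\label{sec:benchmark}

We first give the server much more power. It may assign ranks, fees and waiting times in any way, possibly at random. It pays no subsidies, and it must let any customer board without paying or waiting. Since \eqref{eq:utility} is linear, only the expected assignment of each type matters.

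\begin{definition}
A \textit{scheme} is a measurable map $(q,P,t):[0,1]\to[0,1]\times[0,\infty)^2$ such that, for all $x$ and $z$,
\begin{gather}
U(x):=q(x)-m(x)P(x)-n(x)t(x)\ \ge\ \max\{0,\ q(z)-m(x)P(z)-n(x)t(z)\},\label{eq:ic}\\
G(z):=\int_z^1\bigl(s-q(s)\bigr)\,ds\ \ge\ 0,\qquad G(0)=0.\label{eq:maj}
\end{gather}
Its revenue is $\int_0^1P$. The supremum of the revenue over all schemes is $R^*$.
\end{definition}

Condition \eqref{eq:maj} holds whenever the realized qualities are uniform on $[0,1]$. By Lemma~\ref{lem:ne}(i), every NE of every calling rule therefore gives a scheme with the same revenue. To obtain it, take conditional expectations given the type, and assign a best response to each type in the exceptional null set. So $R^*$ bounds the revenue of every calling rule. We will often use two simple facts: $P\le wq$ and $t\le1/n$ by \eqref{eq:ic}, and for every continuous nondecreasing $\phi$,
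\begin{equation}
\label{eq:rearr}
\int_0^1\phi(x)\bigl(x-q(x)\bigr)\,dx=\int_0^1G\,d\phi\ \ge\ 0 .
\end{equation}

\begin{definition}
\label{def:regular}
An instance is \textit{regular} if
\begin{description}
\item[(R1)] $\rho:=w'/\gamma'$ is strictly decreasing, and
\item[(R2)] $1/\gamma$ is convex.
\end{description}
\end{definition}

Condition (R1) says that the value of rank is a strictly concave function of the value of time. If $m$ is viewed as a function of $n$, then $d\rho/dn=-m\,m_{nn}/(m-nm_n)^2$, so (R1) also says that $m$ is strictly convex in $n$. Condition (R2) is equivalent to $\gamma\gamma''\le2\gamma'^2$, and hence to $x+\gamma/\gamma'$ being nondecreasing.

The main examples of \cite{TMP} have $v$ uniform on $[A,B]$, $n_v=v$, and $m_v$ proportional to $B\ln(B/v)-(B-v)+\delta(B-A)$. They are regular when $A,\delta>0$. Indeed, $m_v$ is strictly convex, and $m_v/v$ is a product of positive, decreasing, convex functions.

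For a regular instance define
\begin{equation}
\label{eq:psi}
\psi(x)=w(x)-w'(x)\min\Bigl\{1-x,\ \frac{\gamma(x)}{\gamma'(x)}\Bigr\},
\qquad
x^*=\min\Bigl\{x\in[0,1]: x+\frac{\gamma(x)}{\gamma'(x)}\ge1\Bigr\}.
\end{equation}
The threshold $x^*<1$ is the smallest maximizer of $(1-x)\gamma(x)$. It is the marginal buyer of a monopolist who sells time. Above $x^*$, the function $\psi$ is Myerson's virtual value $-r'$. Below $x^*$ it is larger, and equals $w-\gamma\rho$.

\begin{theorem}
\label{thm:opt}
In a regular instance,
\[
R^*=\int_0^1x\,\psi(x)\,dx .
\]
This revenue is attained by the scheme with $q(x)=x$ and
\begin{equation}
\label{eq:optscheme}
\bigl(P(x),t(x)\bigr)=
\begin{cases}
\bigl(x\psi(x),\ x\rho(x)\bigr), & x<x^*,\\[2pt]
\bigl(x^*w(x^*)+\int_{x^*}^xw,\ 0\bigr), & x\ge x^*.
\end{cases}
\end{equation}
In this scheme $P$ is strictly increasing, and all types below $x^*$ have utility zero.
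\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

For comparison, the continuum of grades in \cite[Section 3.2]{TMP} is the \textit{money-only scheme}
\begin{equation}
\label{eq:money}
q(x)=x,\qquad P(x)=\int_0^xw,\qquad t(x)=0,
\end{equation}
whose revenue is $\int_0^1r$. It is \eqref{eq:optscheme} with the threshold set to zero.

\subsection{Approaching the Optimum with FCFS Queues}
\label{sec:attain}

The scheme \eqref{eq:optscheme} requires each type below $x^*$ to wait for a particular length of time. A calling rule cannot require this, but quotas lead the customers to enforce it on each other.

\begin{theorem}
\label{thm:quota}
For every regular instance and every $\varepsilon>0$ there is a quota system, with slack at most $\varepsilon$, in which every NE has revenue at least $R^*-\varepsilon$. Hence $\RQ=R^*$.
\end{theorem}
\begin{proof}
The argument has four steps.
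\begin{enumerate}
\item We mix \eqref{eq:optscheme} with a little of \eqref{eq:money}, so that every positive type has positive utility. We then cut the types into short intervals and give each interval a queue, with a quota equal to its mass. Each type now has an intended place.
\item Given a NE, we attach a potential to each place. It measures, in units of time, how much better the place is than intended, counting both the actual wait and the vacancies ahead of it.
\item Up to a small error, customers move only to places of higher potential. Vacant places have nonnegative potential. If the free queue is long, the customers at its end have left places of negative potential.
\item A counting argument shows that these facts are incompatible with a long free queue. So almost all places are sold.
\end{enumerate}
Appendix~\ref{app:quota} gives the full proof.
\end{proof}

For general instances we use two lower bounds on revenue. The first needs only strict priority.

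\begin{lemma}
\label{lem:strictlow}
In every instance, for all $x\in[0,1)$,
\[
\min\{\RSP,\RQ\}\ \ge\ x\,r(x)+\int_x^1r\ \ge\ \frac{1-x^2}{2}\,w(x)\ \ge\ \frac{r(x)}2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The second says that groups near the top can be charged separately if they are far apart in both weights.

\begin{lemma}
\label{lem:ladder}
Let $0<\delta\le1/10$. Let $I_l=[\lo_l,\hi_l]\subset[0,1]$, $l=1,\dots,L-1$, be intervals of positive length with $\lo_1\ge1-\delta/2$ and
\[
w(\lo_{l+1})\ge2\,w(\hi_l),\qquad n(\lo_{l+1})\ge n(\hi_l)/\delta\qquad(1\le l\le L-2).
\]
Then $\RQ_L\ge(1-\delta)(1-3\delta)\sum_l|I_l|\,w(\lo_l)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Up to a constant factor, no scheme does better than these two constructions.

\begin{theorem}
\label{thm:constant}
In every instance, regular or not, $R^*\le750\,\RQ$.
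\end{theorem}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

We have not tried to optimize the constant. The next section shows that for strict priority no constant exists.

\section{The Loss from Strict Priority}
\label{sec:loss}

Strict priority also makes customers wait, but only if its queues are long. Within a long queue, the customers who value rank least in money board first. It therefore cannot combine substantial waiting with the right boarding order.

\begin{theorem}
\label{thm:dichotomy}
Consider a regular instance. If $\gamma'(0)\le\gamma(0)$, that is, if $x^*=0$, then $\RSP=R^*=\int_0^1r$. Otherwise $\int_0^1r\le\RSP<R^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dichotomy}.
\end{proof}

Among regular instances, then, the continuum of grades exhausts the willingness to pay exactly when $\gamma'(0)\le\gamma(0)$. To measure the loss in the other case we need a bound on all strict priority equilibria.

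\begin{lemma}
\label{lem:strictup}
Let $M=\max r$. In a NE under strict priority, let $z_l=\sum_{i\ge l}a_i$, so that the revenue is $\sum_{l\ge1}z_l(P_l-P_{l-1})$. Then
\begin{gather}
P_l-P_j\le z_j\,w(1-z_l)\le Mz_j/z_l\qquad\text{whenever } j<l \text{ and } z_l>0,\label{eq:gap}\\
\sum_{l>j}z_l(P_l-P_{l-1})\le6Mz_j\qquad\text{for all } j.\label{eq:tail}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

By \eqref{eq:tail}, subdividing a small premium group earns almost nothing under strict priority. By Lemma~\ref{lem:ladder}, with quotas each subgroup may contribute nearly $M$.

\begin{theorem}
\label{thm:worst}
\leavevmode
\begin{enumerate}
\item[(a)] In every instance, $R^*\le(1+\ln H)\,\RSP$. For every $\varepsilon>0$ there are regular instances with arbitrarily large $H$ in which $\RQ\ge(1-\varepsilon)(\ln H)\,\RSP$.
\item[(b)] In every instance, every NE of a calling rule with $L$ queues has revenue at most $L\,\RSP$. For every $L\ge2$ and $\varepsilon>0$ there is a regular instance in which $\RQ_L\ge(L-1-\varepsilon)\,\RSP$.
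\end{enumerate}
\end{theorem}
\begin{proof}
Both examples belong to the family
\begin{equation}
\label{eq:family}
m(x)=s+\frac{s^2}{\delta^3},\qquad n(x)=m(x)^{-1/\delta},\qquad\text{where } s=1-x+c,
\end{equation}
with $\delta$ and $c$ small and positive. See Appendix~\ref{app:worst}.
\end{proof}

The gains need at least two paid queues.

\begin{theorem}
\label{thm:two}
Fix any instance, $L=2$, and a price $P_1$. Every NE under strict priority earns at least as much as every NE under any other calling rule.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\subsection{Discussion}

The family \eqref{eq:family} is extreme, but the loss is also visible in the examples of \cite{TMP}. Take their family with $B=20$ and $\delta=0.05$, and let $A\downarrow0$. In their units of revenue, $m(x)$ tends to $0.05-\ln x-(1-x)$, and $n(x)$ becomes proportional to $x$. The threshold tends to $x^*\approx0.79$, and below it $\psi(x)=1/(0.05-\ln x)$. Table~\ref{tbl} compares the resulting revenues. The optimum is about $23\%$ above the revenue reported for four queues. These numbers are only an illustration, and no proof uses them.

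\begin{table}[ht]
\centering
\caption{Revenue for types uniform on $[0,20]$. The strict priority values are from \cite[Table 2]{TMP}. The other two are numerical evaluations of $\int r$ and $\int x\psi$.}
\label{tbl}
\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Continuum & \multicolumn{3}{c|}{Strict priority} & Optimum\\ \cline{2-4}
of grades & $L=2$ & $L=3$ & $L=4$ & (Theorems~\ref{thm:opt} and \ref{thm:quota})\\ \hline\hline
$1.67$ & $2.26$ & $2.46$ & $2.50$ & $3.08$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Discussion}

When revenue levels off as priority queues are added, the cause may be the calling order and not the market. Under quotas the same FCFS queues can have revenue that grows in proportion to their number, and in regular instances they approach the best that any scheme can do. The extra revenue relies on customers waiting at the gate, and we make no claim that it improves welfare.

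Three questions remain. The first is the true constant in Theorem~\ref{thm:constant}. The second is whether the upper bound $L$ in Theorem~\ref{thm:worst}(b) can be lowered to $L-1$, as it can for $L=2$. The third concerns finite flights. Our constructions use small quotas and a slow trickle, and we have not determined how many passengers are needed before the non-atomic analysis describes them well.

\appendix

\section{Proofs of Lemmas~\ref{lem:ne} and \ref{lem:overflow}}
\label{app:ne}

The $j$th term of the sum in \eqref{eq:K} is the minimum of $a_j$ and a continuous function of $y$. So $K_l(y)$ is jointly continuous in $y$ and $(a_j)_j$. Also,
\begin{equation}
\label{eq:slope}
K_l(y)-K_l(y')\ge y'-y\qquad(0\le y\le y'\le a_l).
\end{equation}

\paragraph{Existence.}
We use the following theorem of Schmeidler \cite[Theorem 1]{Schmeidler}. Let $d$ range over the measurable maps from $[0,1]$ to the probability vectors on a finite set of actions, with the weak topology of $L^1$. If the payoffs $u_l(x,d)$ are continuous in $d$ and measurable in $x$, then there is a $d$ such that, for almost every $x$, the vector $d(x)$ is supported on the maximizers of $l\mapsto u_l(x,d)$.

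Let the actions be the queues. Given $d$, put $Y_l(x)=\int_0^xd_l$, $a_l=Y_l(1)$ and $k_l(x)=K_l(Y_l(x))$. The function $k_l$ is continuous and nonincreasing. Define $T_l(x)=-\int_x^1dk_l(s)/n(s)$ and
\[
u_l(x,d)=k_l(x)-n(x)T_l(x)-m(x)P_l
=n(x)\Bigl[\frac{k_l(1)}{n(1)}+\int_x^1\frac{k_l\,n'}{n^2}\Bigr]-m(x)P_l .
\]
Weak convergence of $d$ implies uniform convergence of the $1$-Lipschitz functions $Y_l$, and hence of $k_l$. So the theorem applies. Take the resulting $d$, and let type $x$ join queue $l$ with probability $d_l(x)$ and wait for $T_l(x)$.

By \eqref{eq:slope}, $T_l(x)=T_l(x')$ exactly when $Y_l(x)=Y_l(x')$. Hence $F_l(T_l(x))=Y_l(x)$ and $Q_l(T_l(x))=k_l(x)$. Waiting longer than $T_l(0)$ gains nothing, and every shorter wait equals $T_l(x')$ for some $x'$. The gain to type $x$ from replacing $T_l(x)$ by $T_l(x')$ is
\[
\int_x^{x'}\Bigl(1-\frac{n(x)}{n(s)}\Bigr)dk_l(s)\le0 .
\]
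So $u_l(x,d)$ is the most that type $x$ can get in queue $l$, and the profile is a NE.

\paragraph{Properties.}
(i) Suppose that a mass $\alpha>0$ waits exactly $t$ in queue $l$. By \eqref{eq:slope}, $Q_l(t')\ge Q_l(t)+\alpha$ for all $t'>t$, so these customers are not optimizing. Thus $F_l$ and $Q_l$ are continuous, and positions in queue $l$ are uniform on $[0,a_l]$. The call numbers then have a continuous distribution function, and by \eqref{eq:K} a customer's quality is one minus that function at her call number. So qualities are uniform. The choice $(0,0)$ gives nonnegative utility. Waits above $1/n(0)$ are never optimal, so maximizers exist, and the best utility in each queue is continuous in $x$.

(ii) Let $t$ and $t'$ be optimal in queue $l$ for the types $x$ and $x'$. Adding the two optimality inequalities gives $(n(x)-n(x'))(t-t')\le0$. So the customers of queue $l$ with type below $x$ wait at least $t$, and those with type above $x$ wait at most $t$. Since there are no atoms, $F_l(t)=Y_l(x)$.

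(iii) By continuity, queue $l$ is a best queue for $\bar x$. Since $Y_l(\bar x)=a_l$, part (ii) shows that her optimal wait $t$ there has $Q_l(t)=Q_l(0)$. Hence $t=0$. \qed

\paragraph{Proof of Lemma~\ref{lem:overflow}.}
Suppose that $a_l>b_l+\eta/L$ for some $l\ge1$. Then $\sigma_l(a_l)>L\ge\sigma_0(1)$. So a nonempty queue $j$ with the largest value of $\sigma_j(a_j)$ is a paid queue, and $Q_j(0)=0$. By Lemma~\ref{lem:ne}(iii), some type has equilibrium utility $-m(\bar x)P_j<0$, which is impossible. \qed

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

\paragraph{Upper bound.}
Take any scheme and put $V=wU\ge0$. By \eqref{eq:ic},
\[
V(x)=\max_z\bigl[w(x)q(z)-\gamma(x)t(z)-P(z)\bigr],
\]
and the maximum is attained at $z=x$. Since $q$ and $t$ are bounded, $V$ is Lipschitz, and $V'=w'q-\gamma't$ almost everywhere. Let $\lambda\ge0$ be Lipschitz with $\lambda(1)=0$ and $\lambda'\ge-1$. Then
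\[
\int_0^1\lambda V'=-\lambda(0)V(0)-\int_0^1\lambda'V\le\int_0^1V .
\]
Since $P=wq-\gamma t-V$, it follows that
\begin{equation}
\label{eq:dual}
\int_0^1P\ \le\ \int_0^1(w-\lambda w')\,q+\int_0^1(\lambda\gamma'-\gamma)\,t .
\end{equation}
Choose $\lambda=\min\{1-x,\gamma/\gamma'\}$, for which $\lambda'\ge-1$ by (R2). The last integral in \eqref{eq:dual} is then nonpositive, so
\begin{equation}
\label{eq:psiq}
\int_0^1P\le\int_0^1\psi q .
\end{equation}

We claim that $\psi$ is strictly increasing. Below $x^*$ we have $\psi=w-\gamma\rho$, so $\psi'=-\gamma\rho'$. Above $x^*$ we have $\psi'=2w'-(1-x)w''$. By (R2) and $\rho\ge0$,
\[
w''=\rho'\gamma'+\rho\gamma''\le\rho'\gamma'+2w'\gamma'/\gamma .
\]
Since $(1-x)\gamma'/\gamma\le1$ above $x^*$, this gives $\psi'\ge-(1-x)\gamma'\rho'$ there. The claim follows from (R1) and the continuity of $\psi$. Now \eqref{eq:rearr} and \eqref{eq:psiq} give $R^*\le\int x\psi$.

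\paragraph{The scheme.}
Below $x^*$ we have $\psi=w^2n'/\gamma'\in(0,w]$. Hence $P$ in \eqref{eq:optscheme} is nonnegative and strictly increasing. In money units, the assignment of a type $z<x^*$ is worth
\[
z\bigl[w(x)-w(z)-\rho(z)(\gamma(x)-\gamma(z))\bigr]
=z\int_z^x\bigl(\rho(s)-\rho(z)\bigr)\gamma'(s)\,ds\ \le\ 0
\]
to type $x$, with equality at $x=z$. The assignment of a type $z\ge x^*$ is worth
\[
x^*\bigl(w(x)-w(x^*)\bigr)+\int_{x^*}^z\bigl(w(x)-w(s)\bigr)\,ds .
\]
This is nonpositive if $x<x^*$. If $x\ge x^*$, it is largest at $z=x$, where it is nonnegative. So \eqref{eq:ic} holds, and $U=0$ below $x^*$. The same computation with threshold zero shows that \eqref{eq:money} is a scheme. Finally,
\[
\int_{x^*}^1P=x^*r(x^*)+\int_{x^*}^1r=-\int_{x^*}^1x\,r'(x)\,dx=\int_{x^*}^1x\psi(x)\,dx ,
\]
so the revenue is $\int_0^1x\psi$. \qed

\section{Proof of Theorem~\ref{thm:quota}}
\label{app:quota}

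\paragraph{Step 1: the quota system.}
Fix $\theta,\beta\in(0,1/2)$. Average \eqref{eq:optscheme} and \eqref{eq:money} with weights $1-\theta$ and $\theta$. The constraints are linear, so the result is a scheme $(x,P(x),t(x))$, and its revenue is at least $(1-\theta)R^*$. The function $P$ is strictly increasing and right-continuous, it has at most one jump, and $P(0)=0$. Moreover
\[
U(x)\ge\theta\int_0^x\bigl(1-w(s)/w(x)\bigr)\,ds ,
\]
and the right side is positive and increasing for $x>0$. Choose $u\in(0,\beta]$ such that $U\ge4u$ on $[\beta,1]$. Then choose
\begin{equation}
\label{eq:eta}
0<\eta<\frac{u^2\,n(0)}{2\,n(1)} .
\end{equation}
In particular $\eta<u$. Take $0=x_0<x_1<\dots<x_L=1$ with $x_1\le\beta$ and
\begin{equation}
\label{eq:round}
0\le m(0)\bigl(P(z)-P(x_l)\bigr)\le\eta\qquad\text{for } z\in[x_l,x_{l+1}).
\end{equation}
Use the prices $P_l=P(x_l)$, the quotas $b_l=x_{l+1}-x_l$ and the slack $\eta$.

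\paragraph{Step 2: the potential.}
Fix a NE, and let $\hat U$ be its utility function. For $z\in[x_l,x_{l+1})$, let \textit{place $z$} be position $x_{l+1}-z$ of queue $l$. Its call number is $1-z$. The place is \textit{occupied} if $x_{l+1}-z\le a_l$, and \textit{vacant} otherwise. The customers who hold no place are the overflow and the free customers beyond position $x_1$. The latter are called after all the places. Let $Z$ be the set of vacant places, and put
\[
D(z)=|Z\cap[z,1]|,\qquad \Phi(z)=\int_{Z\cap[z,1]}\frac{ds}{n(s)} .
\]
Since $n$ is increasing, for all $x$ and $z$, in either order,
\begin{equation}
\label{eq:cross}
D(z)-D(x)\le n(x)\bigl(\Phi(z)-\Phi(x)\bigr).
\end{equation}
Taking $z=1$ gives $D(x)\ge n(x)\Phi(x)$.

For an occupied place $z$ of queue $l$, let $\hat t(z)$ be the least $t$ with $F_l(t)=x_{l+1}-z$. This is the wait of its holder. For a vacant place put $\hat t(z)=0$. In both cases
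\begin{equation}
\label{eq:qhat}
z+D(z)-\eta\ \le\ Q_l(\hat t(z))\ \le\ z+D(z).
\end{equation}
For an occupied place this holds because the customers called earlier are the holders of higher places, of mass $1-z-D(z)$, and a part of the overflow, of mass at most $\eta$. For a vacant place, apply the same count to the end of the queue, whose call number is $1-z'$ with $z'=x_{l+1}-a_l$. All of $[z,z')$ is vacant, so $z'+D(z')=z+D(z)$.

Put $e=\hat t-t$, and define the potential $\Psi=\Phi-e$. Note that $\Psi=\Phi+t\ge0$ on $Z$.

\paragraph{Step 3: customers move up the potential.}
Let $v(x,z)=Q_l(\hat t(z))-m(x)P_l-n(x)\hat t(z)$, where $l$ is the queue of place $z$. This utility is available to type $x$. By \eqref{eq:round} and \eqref{eq:qhat}, it is within $\eta$ of $z+D(z)-m(x)P(z)-n(x)\hat t(z)$. Hence \eqref{eq:ic} gives
\begin{align}
\hat U(x)\ \ge\ v(x,x)&\ge U(x)+D(x)-n(x)e(x)-\eta,\label{eq:own}\\
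v(x,z)&\le U(x)+D(z)-n(x)e(z)+\eta.\label{eq:other}
\end{align}
If a customer of type $x$ holds place $z$, then $\hat U(x)=v(x,z)$. Combining \eqref{eq:own}, \eqref{eq:other} and \eqref{eq:cross}, we get
\begin{equation}
\label{eq:up}
\Psi(z)\ge\Psi(x)-2\eta/n(0).
\end{equation}

Suppose now that $a_0\ge2\beta$. Let $E$ consist of the free customers with positions in $(a_0-u,a_0]$. They have mass $u$. Their positions exceed $\beta\ge x_1$, so they hold no place. By Lemma~\ref{lem:ne}(ii), a customer's type is at least her position, so their types satisfy $U(x)\ge4u$. Only members of $E$ and of the overflow can board after them, so $\hat U(x)\le u+\eta$. By \eqref{eq:own} and $D\ge n\Phi$,
\[
n(x)\Psi(x)\le u+2\eta-4u\le-u .
\]
Thus $\Psi(x)\le-u/n(1)$ for the customers in $E$.

\paragraph{Step 4: counting.}
Put $f(x)=\min\{1,\max\{0,-n(1)\Psi(x)/u\}\}$. Then $f=0$ on $Z$, and $f=1$ at the types of the customers in $E$. If type $x$ holds place $z$, then \eqref{eq:up} gives $f(z)\le f(x)+\eta'$, where $\eta'=2\eta\,n(1)/(u\,n(0))$. By \eqref{eq:eta}, $\eta'<u$.

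By Lemma~\ref{lem:ne}(i), the places held are distributed as Lebesgue measure on the complement of $Z$. Writing $\mathbb E$ for the integral over customers, we obtain
\[
\int_0^1f=\mathbb E\bigl[f(\text{place});\ \text{holders}\bigr]
\le\mathbb E\bigl[f(\text{type});\ \text{holders}\bigr]+\eta'
\le\int_0^1f-u+\eta' .
\]
This is a contradiction, so $a_0<2\beta$.

The mass $|Z|$ of vacant places equals the mass of customers without a place, which is at most $a_0+\eta\le3\beta$. By \eqref{eq:round} and $P\le w(1)$, the revenue is at least
\[
\int_0^1P-3\beta w(1)-\eta\,w(0)\ \ge\ (1-\theta)R^*-4\beta w(1).
\]
Taking $\theta$ and $\beta$ small proves the theorem. \qed

\section{Proofs of Lemmas~\ref{lem:strictlow} and \ref{lem:ladder}}
\label{app:lower}

\paragraph{Proof of Lemma~\ref{lem:strictlow}.}
Take $0=x_0<x_1<\dots<x_{L-1}<1$. Use strict priority with $P_l-P_{l-1}=w(x_l)(x_l-x_{l-1})$. In any NE put $X_l=\sum_{j<l}a_j$, so that $Q_l(0)=X_l$. We claim that $X_l\le x_l$ for all $l$.

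If not, choose $l$ to maximize $X_l-x_l$. The maximum is positive, so $l\ge1$. The essential supremum $\bar x$ of the types in the queues below $l$ satisfies $\bar x\ge X_l>x_l$. By Lemma~\ref{lem:ne}(iii), $(j,0)$ is a best response for $\bar x$ for some $j<l$. Switching to $(l,0)$ raises her quality by $X_l-X_j\ge x_l-x_j$. It costs her
\[
m(\bar x)(P_l-P_j)\le m(\bar x)\,w(x_l)(x_l-x_j)<x_l-x_j ,
\]
which is a contradiction.

So every NE has revenue $\sum_l(1-X_l)(P_l-P_{l-1})\ge\sum_lr(x_l)(x_l-x_{l-1})$. Take $x_1=x$, or let $x_1\to0$ if $x=0$, and refine the partition of $[x_1,1]$. Since strict priority is a quota system, this gives the first inequality. The second follows from $r(s)\ge(1-s)w(x)$ for $s\ge x$, and the third from $1+x\ge1$. \qed

\paragraph{Proof of Lemma~\ref{lem:ladder}.}
Use
\[
P_l=(1-3\delta)\,w(\lo_l),\qquad b_l=(1-\delta)|I_l|,\qquad 0<\eta<\delta\min_l|I_l| ,
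\]
and fix a NE. The intervals are disjoint and lie in $[1-\delta/2,1]$. So the paying customers have mass at most $\sum_lb_l+\eta\le\delta/2$, and every position within a quota has quality at least $1-\delta$.

Call a paid queue $l$ \textit{open} if $Q_l(t)\ge1-\delta$ for some $t\le\delta/n(\hi_l)$. Suppose that some queue is open, and let $l$ be the lowest one. Every type $x\in I_l$ then has utility at least
\[
(1-\delta)-(1-3\delta)-\delta=\delta .
\]
Such a type is not in the free queue, where by Lemmas~\ref{lem:ne}(ii) and \ref{lem:overflow} her quality would be at most $1-x+\eta<\delta$. She is not in a queue above $l$, because $m(x)P_{l+1}\ge2(1-3\delta)>1$. Since $|I_l|>b_l+\eta$, a positive mass of these types is within the quota of a queue $i$ with $1\le i<l$. They get quality at least $1-\delta$, and they wait at most $1/n(\lo_l)\le\delta/n(\hi_i)$. So queue $i$ is open, which contradicts the choice of $l$.

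Hence no queue is open. A paid queue with $a_l<b_l$ would be open with $t=0$. So $a_l\ge b_l$ for all $l\ge1$, and the revenue is at least $\sum_lb_lP_l$. \qed

\section{Proof of Theorem~\ref{thm:constant}}
\label{app:constant}

Put $x_0=0$. Given $x_k<1$, let $x_{k+1}$ be the least $x$ such that
\[
w(x)\ge10\,w(x_k),\qquad n(x)\ge10\,n(x_k),\qquad 1-x\le(1-x_k)/10 ,
\]
and let $x_{k+1}=1$ if there is none. Since $w$ is bounded, the sequence reaches $1$ in finitely many steps. Let $J_k=[x_k,x_{k+1}]$ and $M_k=\max_{J_k}r$.

\paragraph{Every scheme has $\int_{J_k}P\le80M_k$.}
By the choice of $x_{k+1}$, at least one of three cases holds. If $w(x_{k+1})\le10\,w(x_k)$, then $P\le w$ gives $\int_{J_k}P\le10\,r(x_k)$. If $1-x_k\le10(1-x_{k+1})$, it gives $\int_{J_k}P\le10\,r(x_{k+1})$.

The remaining case is $n(x_{k+1})\le10\,n(x_k)$. Split $J_k$ into the nonempty bands
\[
B_j=\{x\in J_k:2^j\le w(x)/w(x_k)<2^{j+1}\}.
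\]
Pick any $\xi_j\in B_j$, and put $p_j=m(\xi_j)P(\xi_j)$. Type $\xi_{j+2}$ does not prefer the assignment of $\xi_j$. Since $m(\xi_{j+2})\le m(\xi_j)/2$ and $t(\xi_j)\le1/n(x_k)$, this gives
\[
\frac{p_j}2\le U(\xi_{j+2})-U(\xi_j)+\frac{n(\xi_{j+2})-n(\xi_j)}{n(x_k)} .
\]
For the last index of each parity we use $p_j/2\le1-U(\xi_j)$ instead. Over each parity these bounds telescope to at most $1+9$, so $\sum_jp_j\le40$. Comparing with the left endpoint of $B_j$ shows that $|B_j|\,w(\xi_j)\le2M_k$. Hence $\sum_j|B_j|P(\xi_j)\le80M_k$. The points $\xi_j$ were arbitrary, so the claim follows.

\paragraph{Quotas earn a fixed share of $\sum_kM_k$.}
For $k\ge2$, let $\lo_k<1$ maximize $r$ on $J_k$. Put $\hi_k=1-(1-\lo_k)/10$ and $I_k=[\lo_k,\hi_k]$. Then $\lo_k\ge0.99$ and $|I_k|\,w(\lo_k)=0.9M_k$.

If $J_{k+3}$ exists, then $\hi_k\le x_{k+2}$ and $\lo_{k+3}\ge x_{k+3}$. So both $w$ and $n$ grow by a factor of at least $10$ from $\hi_k$ to $\lo_{k+3}$. Lemma~\ref{lem:ladder} with $\delta=1/10$ therefore applies to the intervals in each residue class of $k$ modulo $3$. This yields
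\[
\sum_{k\ge2}M_k\le\frac{3\,\RQ}{0.9\cdot0.7\cdot0.9}\le5.3\,\RQ .
\]
By Lemma~\ref{lem:strictlow}, the terms with $k\le1$ add at most $4\RQ$. Hence $R^*\le80\cdot9.3\,\RQ\le750\,\RQ$. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}
\label{app:dichotomy}

Lemma~\ref{lem:strictlow} gives $\int r\le\RSP\le R^*$. If $x^*=0$, then $R^*=-\int xr'=\int r$, and we are done.

Let $x^*>0$. By (R1) and $\rho\ge0$, we have $w'>0$ on $[0,1)$. So $\psi>-r'$ on $[0,x^*)$, and $R^*>\int r$. Suppose that a sequence of strict priority equilibria has revenue tending to $R^*$. Let $q_k$ and $t_k$ be the qualities and waits in the associated schemes, and let $G_k$ be as in \eqref{eq:maj}.

By \eqref{eq:rearr} and \eqref{eq:psiq}, $\int G_k\,d\psi\to0$. The functions $G_k$ are nonnegative and $1$-Lipschitz, and $\psi$ is continuous and strictly increasing. So $G_k\to0$ uniformly. A customer's type $x$ and her realized quality $q$ are both uniform, and therefore
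\[
\mathbb E(q-x)^2=2\int_0^1x\bigl(x-q_k(x)\bigr)dx=2\int_0^1G_k\ \to\ 0 .
\]
In particular $q_k(x)\to x$ in $L^2$.

Within queue $l$, the type is a nondecreasing function of the position by Lemma~\ref{lem:ne}(ii), and the quality decreases at unit rate. Hence this queue contributes at least $a_l^3/12$ to $\mathbb E(q-x)^2$. It follows that $\max_la_l\to0$. Under strict priority, waiting in queue $l$ improves quality by at most $a_l$. So $t_k\le\max_la_l/n(0)\to0$ uniformly.

Now apply \eqref{eq:dual} with $\lambda=1-x$. The revenue is at most $-\int r'q_k+o(1)$, which tends to $\int r<R^*$. This is a contradiction. \qed

\section{Proofs of Lemma~\ref{lem:strictup} and Theorem~\ref{thm:worst}}
\label{app:worst}

\paragraph{Proof of Lemma~\ref{lem:strictup}.}
The choice $(j,0)$ has quality $1-z_j$. So every customer in a queue $l$ or higher satisfies $m(x)(P_l-P_j)\le z_j$. The types with this property form a closed interval ending at $1$, whose length is therefore at least $z_l$. It contains $1-z_l$, which gives \eqref{eq:gap}.

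We prove \eqref{eq:tail} by downward induction on $j$. Set $z_L=0$ and treat terms with index $L$ as zero. We may assume that $z_j>0$. Let $i>j$ be the first index with $z_i\le z_j/2$. By \eqref{eq:gap}, the terms with $j<l<i$ sum to at most $z_j(P_{i-1}-P_j)\le2Mz_j$. The term $l=i$ is at most $Mz_{i-1}\le Mz_j$. By induction, the later terms sum to at most $6Mz_i\le3Mz_j$. \qed

\paragraph{Upper bounds in Theorem~\ref{thm:worst}.}
By Lemma~\ref{lem:strictlow}, $w(x)\le2\RSP/(1-x^2)$. In particular $w(x)\le Hw(0)\le2H\RSP$. By \eqref{eq:rearr}, every scheme satisfies
\[
\int_0^1P\le\int_0^1wq\le\int_0^1x\,w(x)\,dx
\le\RSP\int_0^12x\min\Bigl\{H,\frac1{1-x^2}\Bigr\}dx=(1+\ln H)\RSP .
\]

Next take a NE of any calling rule with $L$ queues, and put $X_l=\sum_{j<l}a_j$. Let $a_l>0$. The customers in the queues $l$ and higher have mass $1-X_l$, and they all have $w(x)\ge P_l$. Hence $P_l\le w(X_l)$. Summing over the nonempty paid queues and using $a_l\le1-X_l$, we get
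\[
\sum_la_lP_l\le\RSP\sum_l\Bigl(\frac{a_l}{1-X_l}+\frac{a_l}{1+X_l}\Bigr)\le\bigl((L-1)+1\bigr)\RSP .
\]

\paragraph{Strict priority in the examples.}
Take \eqref{eq:family} with $0<\delta\le1/10$ and $0<c<\delta^3$. Here $\gamma=w^{1+1/\delta}$. So $\rho=\frac{\delta}{1+\delta}w^{-1/\delta}$ is strictly decreasing, and $1/\gamma=m^{1+1/\delta}$ is convex. The instance is thus regular. Since $m\ge1-x$, we have $M\le1$.

In a strict priority NE, let $k\ge1$ be the first index with $z_k\le\delta$, where again $z_L=0$. Split the revenue $\sum_lz_l(P_l-P_{l-1})$ at $k$. By \eqref{eq:gap}, the terms with $l<k$ sum to at most $P_{k-1}\le w(1-\delta)\le\delta$, and the term $l=k$ is at most $1$. By \eqref{eq:tail}, the others sum to at most $6\delta$. Therefore
\begin{equation}
\label{eq:spex}
\RSP\le1+7\delta .
\end{equation}

\paragraph{The example for (a).}
We have $\psi\ge w-\gamma\rho=w/(1+\delta)$ everywhere, and $x\ge1-\delta^3$ when $s\le\delta^3$. By Theorems~\ref{thm:opt} and \ref{thm:quota},
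\[
\RQ=R^*\ge\frac{1-\delta^3}{1+\delta}\int_c^{\delta^3}\frac{ds}{s+s^2/\delta^3}
\ge\frac{1-\delta^3}{1+\delta}\,\ln\frac{\delta^3}{2c} .
\]
For fixed $\delta$, $\ln H=\ln(1/c)+O(1)$ as $c\to0$. In view of \eqref{eq:spex}, it suffices to take $\delta$ small and then $c$ small.

\paragraph{The example for (b).}
Put $s_l=\delta^{l+3}$ for $l=1,\dots,L$, and take $c=s_L$. For $l\le L-1$, let $I_l$ consist of the types with $2s_{l+1}\le s\le s_l$. Then $\lo_1\ge1-\delta^4$. Halving $s$ multiplies $w$ by at least $2$, and hence $n$ by at least $2^{1/\delta}\ge1/\delta$. So Lemma~\ref{lem:ladder} applies. Since $|I_l|=(1-2\delta)s_l$ and $m(\lo_l)\le(1+\delta)s_l$,
\[
\RQ_L\ge(L-1)\,\frac{(1-\delta)(1-2\delta)(1-3\delta)}{1+\delta} .
\]
Together with \eqref{eq:spex}, this proves the claim for small $\delta$. \qed

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

In a NE of any calling rule with two queues, put $A_l(x)=\max_t[Q_l(t)/n(x)-t]$ and $\Delta=A_1-A_0$. Type $x$ uses queue $1$ only if $\Delta(x)\ge P_1/\gamma(x)$, and queue $0$ only if $\Delta(x)\le P_1/\gamma(x)$. The functions $A_l$ are Lipschitz. By Lemma~\ref{lem:ne}(ii),
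\[
A_l(1)=\frac{K_l(a_l)}{n(1)},\qquad A_l'(x)=-K_l(Y_l(x))\,\frac{n'(x)}{n(x)^2}\quad\text{almost everywhere}.
\]
On occupied positions we have $K_1(y)\le1-y$ and $K_0(y)\ge a_0-y$, with equality under strict priority. Let $W(x)=a_1-Y_1(x)$ be the paying mass with type above $x$. Using $Y_0(x)+Y_1(x)=x$, we obtain
\[
\Delta(x)\le\frac{1-a_1}{n(1)}+\int_x^1\bigl(s-a_1+2W(s)\bigr)\frac{n'(s)}{n(s)^2}\,ds ,
\]
again with equality under strict priority. Mark the quantities of a strict priority NE with a tilde. Subtracting gives
\begin{equation}
\label{eq:compare}
\tilde\Delta(x)-\Delta(x)\ge\frac{a_1-\tilde a_1}{n(x)}+2\int_x^1(\tilde W-W)\frac{n'}{n^2} .
\end{equation}

Suppose that $a_1>\tilde a_1$. Then $\tilde\Delta(1)>\Delta(1)$. Let $x_0$ be the infimum of the $x$ such that $\tilde\Delta>\Delta$ on $[x,1]$. A type above $x_0$ that uses queue $1$ under the given rule strictly prefers queue $1$ under strict priority. So $\tilde W\ge W$ on $[x_0,1]$. By \eqref{eq:compare}, $\tilde\Delta(x_0)>\Delta(x_0)$, and continuity forces $x_0=0$. But then $\tilde a_1=\tilde W(0)\ge W(0)=a_1$, which is a contradiction. Hence $a_1P_1\le\tilde a_1P_1$. \qed

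\end{document}
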